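# Polylogarithmic Approximation of Hop Constrained Connected Facility Location on Minor-Free Core Networks

Claude

*Autonomous unpublished manuscript*

In the *Hop Constrained Connected Facility Location* problem (HC ConFL), customers are assigned to open facilities, and a tree in a core network joins each open facility to a root by at most $H$ edges. On general cores the problem is at least as hard as the directed Steiner tree problem. On planar graphs, the known polynomial-time polylogarithmic approximations for such problems exceed the hop limit.

We give a randomized polynomial-time $O(\log^{12} n)$-approximation for instances with $n$ nodes whose core excludes a fixed minor. The hop limit is part of the input and is met exactly, and the assignment graph is arbitrary. The algorithm rounds a new polynomial-size tree model. The customer cut models on layered graphs cannot give such a guarantee: their integrality gap is $2^{\Omega(\sqrt{\log n})}$ already on series-parallel cores. If the core and assignment edges together exclude a fixed minor, however, the gap of the layered cut model is $O(\log k\log\log k)$ for $k$ customers.

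Keywords: Hop constrained Steiner trees; Connected Facility Location; Layered graphs; Excluded minors; Approximation algorithms; LP-relaxations

---

## 1. Introduction

In a fiber-to-the-curb network, fiber is laid along streets from a central office to cabinets, and customers reach the cabinets over existing copper lines. Every link on a fiber route can fail, so planners limit the number of links per route. The two parts of the network have different structure. The street map is planar or nearly so, whereas the graph of possible assignments may be dense.

Ljubić and Gollowitzer (2013) introduced HC ConFL to model this task and formulated it on layered graphs. Their experiments, run with complete assignment graphs, favored sparse cores. We ask what structure in the core can guarantee, both for the problem and for these formulations.

**Problem Definition**

**Definition 1** (HC ConFL). The nodes of a graph $G=(V,E)$ are partitioned into core nodes $S$ and customers $R$. We are given facilities $F\subseteq S$, a root $r\in F$ and an integer $H$. The edges are core edges $E_S$ within $S$ and assignment edges $E_R\subseteq F\times R$. Edges have costs $c_e\ge0$, and facilities have opening costs $f_i\ge0$. A solution consists of

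- a set of open facilities containing $r$,
- an assignment edge from an open facility to each customer, and
- a tree of core edges in which every open facility is at most $H$ edges from $r$.

The goal is to minimize the sum of the opening, assignment and tree costs.

We call $(S,E_S)$ the *core* and put $n=|V|$ and $k=|R|$. The optimal cost is $OPT$, and $v_{LP}(\cdot)$ is the LP value of a model. We assume that the instance is feasible, that $k\ge4$ and $H<n$, and that core nodes more than $H$ edges from $r$ have been deleted. Logarithms are binary. The integer $h\ge3$ is fixed, and hidden constants may depend on it. Planar graphs have no $K_5$ minor.

**Our Contribution** Our main result needs no triangle inequality and no assumption on $E_R$.

**Theorem 1.** *If the core has no $K_h$ minor, a randomized polynomial-time algorithm returns a feasible HC ConFL solution whose cost is $O(\log^{12}n)\cdot OPT$ with probability at least $1/2$.*

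To our knowledge, no polynomial-time polylogarithmic approximation was known under an exact hop limit, even for planar Steiner trees. Theorem 1 also covers hop constrained group Steiner trees, since a customer with free assignment edges is a group.

The next two results concern the layered cut model $CUT$ of Section 3.1. It is a slight relaxation of $CUT^R_x$, which together with $CUT^R_{x,z}$ heads the hierarchy of Ljubić and Gollowitzer.

**Theorem 2.** *There are arbitrarily large instances with a series-parallel core and $H=O(\log n)$ on which $OPT$ exceeds the LP values of $CUT$, $CUT^R_x$ and $CUT^R_{x,z}$ by a factor of at least $2^{(1/\sqrt2-o(1))\sqrt{\log n}}$.*

**Theorem 3.** *If the whole graph $G$ has no $K_h$ minor, a deterministic polynomial-time algorithm returns a feasible HC ConFL solution of cost $O(\log k\log\log k)\cdot v_{LP}(CUT)$.*

Attaching a pendant customer to each terminal shows that Theorem 3 covers hop constrained Steiner and spanning trees in minor-free graphs. Its proof also bounds the gap of the cut relaxation for directed Steiner trees in minor-free digraphs by $O(\log k\log\log k)$.

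A layered graph over a planar core can have large clique minors, so planar separator theorems do not apply to it. Both algorithms use a different property. When two layered paths visit the same core node, the one that arrives earlier can take over the rest of the other. Excluding a minor forces such meetings to be frequent.

**Computational Complexity of HC ConFL** Some restriction on the core is needed in Theorem 1. Take a layered directed Steiner tree instance whose last layer consists of the terminals, and forget the directions. Let the terminals be customers and the preceding layer be free facilities, and let $H$ be the index of that layer. Every feasible root path then runs forward. By Hajiaghayi and Yun (2026), a randomized polylogarithmic approximation for these instances in polynomial time would give a randomized fixed-parameter algorithm for Clique.

A polylogarithmic factor is also needed. With a tree as its core, HC ConFL contains the group Steiner problem on trees. That problem has no $\log^{2-\varepsilon}k$-approximation unless NP has quasi-polynomial Las Vegas algorithms (Halperin and Krauthgamer 2003).

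Section 2 reviews earlier work. Section 3 presents the models, and Section 4 proves the three theorems. Section 5 treats diameter and delay limits. Two longer proofs are given in the Appendix.

## 2. Literature Review

**The Connected Facility Location problem** Without a hop limit, the metric problem has constant-factor approximations (see Eisenbrand et al. 2010). Gollowitzer and Ljubić (2011) compare its formulations. Ljubić and Gollowitzer (2013) combine these with the layered graphs of Gouveia et al. (2011), and compare the resulting LP values with one another.

**Steiner trees with hop constraints** Layering reduces these problems to directed Steiner trees. This gives ratio $O(k^\varepsilon)$ in polynomial time and a polylogarithmic ratio in quasi-polynomial time (Charikar et al. 1999). Haeupler et al. (2021) obtain polylogarithmic ratios from tree embeddings that stretch the hop limit by a polylogarithmic factor.

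For planar graphs with a length limit, Hershkowitz and Huang (2025) obtain ratio $O(\log^{1+\varepsilon}n)$, and $O(\log^3n/\varepsilon)$ against an LP. Both results exceed the limit by a factor $1+\varepsilon$. Chekuri and Jain (2026) treat planar digraphs, including group versions, and exceed it by a logarithmic factor. Hershkowitz et al. (2026) give further planar results with length slack.

**Directed Steiner trees** The cut relaxation has a polynomial gap in general (Zosin and Khuller 2002, Li and Laekhanukit 2022). For planar digraphs, Friggstad and Mousavi (2023) give an $O(\log k)$-approximation that is not LP-based. Chekuri et al. (2024) bound the planar LP gap by $O(\log^2k)$. They also unfold the Friggstad–Mousavi recursion into a tree in order to handle groups.

We take the branching over decreasing budgets from these last two papers, and replace their shortest path separators by Lemma 2. Lemma 1 adapts the standard sampling proof of the crossing inequality of Ajtai et al. (1982). Related arguments for excluded minors appear in Biswal et al. (2010), Lee (2017), and Korhonen and Lokshtanov (2024). The reweighting in Lemma 2 is in the style of Brönnimann and Goodrich (1995). Lemma 4 is a form of the height reduction of Zelikovsky (1997).

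## 3. (M)ILP Formulations for HC ConFL

### 3.1. Modeling Hop Constraints on Layered Graphs

The *layered core* $D$ has the node $r$ and nodes $(i,p)$ for $i\in S\setminus\{r\}$ and $1\le p\le H$. Its arcs are

- $r\to(j,1)$, of cost $c_{rj}$, for each core edge $rj$;
- $(i,p)\to(j,p+1)$, of cost $c_{ij}$, for both orientations of every other core edge;
- the *waiting arcs* $(i,p)\to(i,p+1)$, of cost zero.

We obtain $D^+$ by adding the customers. Each assignment edge $it$ becomes an arc into $t$ from $(i,H)$, or from $r$ if $i=r$. With variables $X$ on the arcs of $D$ and $x$ on the assignment arcs, the model is

$$
\begin{aligned}
(CUT)\quad \min\ &\sum_{a}c_aX_a+\sum_{it\in E_R}c_{it}x_{it}+\sum_{i\in F}f_iz_i\\
&(X,x)(\delta^-(W))\ge1 &&\forall\, W\subseteq V(D^+)\setminus\{r\},\ W\cap R\ne\emptyset,\\
&x_{it}\le z_i &&\forall\, it\in E_R,\\
&z_r=1,\qquad X,x,z\text{ binary}.
\end{aligned}
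$$

In place of waiting arcs, $CUT^R_x$ has free arcs from the copies of a facility to its last copy. Rerouting these along waiting arcs shows that $v_{LP}(CUT)\le v_{LP}(CUT^R_x)$. So Theorem 3 applies to $CUT^R_x$ as well.

**Definition 2.** A digraph with nonnegative arc costs is *fibred* if there is a map $\pi$ from its nodes to the nodes of a $K_h$-minor-free graph such that

1. the ends of every arc have equal or adjacent images, and
2. of any two nodes with the same image, one can be reached from the other at zero cost.

A path $Q$ *precedes* a path $P$ if there are nodes $u\in Q$ and $u'\in P$ with $\pi(u)=\pi(u')$ such that $u'$ can be reached from $u$ at zero cost. A path *lies over* a set $U$ if its image is contained in $U$.

With $\pi(i,p)=i$, the digraph $D$ is fibred when the core has no $K_h$ minor. Likewise, $D^+$ is fibred when $G$ has none.

**Notation** For a set $N$ of *bought* arcs, $d_N(u)$ is the distance from $r$ to $u$ when the arcs of $N$ are free.

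**Observation 1.** *The image of a path is connected. If the images of two paths meet, then one of the paths precedes the other. If $Q$ precedes $P$ and $d_N$ vanishes on $Q$, then $d_N$ vanishes at some node of $P$.*

The following lemma, proved in the Appendix, is the source of meetings between paths.

**Lemma 1.** *There is a constant $\kappa=O(h^8)$, $\kappa\ge 1$, with the following property. Let $(v,w,C)$ be a random triple in which $C$ is a connected node set of a $K_h$-minor-free graph and $v,w\in C$. Suppose that numbers $y_b\ge0$ with sum $Y$ satisfy*
$$\Pr[v=a,\ w=b]\le\Pr[v=a]\cdot y_b\quad\text{for all nodes }a,b.$$
*Then $Y\ge1$, and two independent copies of $C$ intersect with probability at least $1/(\kappa Y)$.*

### 3.2. Separating a Layered Graph

Let $\mathcal A$ be a set of paths lying over a set $U$ in a fibred digraph, and let $\mathcal Q\subseteq\mathcal A$. A path of $\mathcal A$ is *untouched* if no member of $\mathcal Q$ precedes it. Let $\Gamma(\mathcal Q)$ be the graph on $U$ that joins two nodes whenever the image of some untouched path contains both.

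**Lemma 2.** *Let $|U|\ge2$ and let $\Delta\ge1$ be an integer. In time polynomial in the input size and $\Delta$, one can find $\mathcal Q\subseteq\mathcal A$ with $|\mathcal Q|=O(\Delta^2\log(|\mathcal A|+2))$ such that every ball of radius $\Delta$ in $\Gamma(\mathcal Q)$ has at most $|U|/2$ nodes.*

*Proof.* Assume $\mathcal A\ne\emptyset$, and put $\eta=1/(32\kappa\Delta^2)$. Give every path of $\mathcal A$ weight one, and proceed in rounds.

Call $P$ *heavy* if the paths that precede it carry at least an $\eta$ fraction of the total weight. For any set of heavy paths, averaging gives one path that precedes an $\eta$ fraction of them. Hence the greedy algorithm finds a set $\mathcal Q$ of at most $1+\eta^{-1}\ln|\mathcal A|$ paths that leaves no heavy path untouched. If all balls of radius $\Delta$ in $\Gamma(\mathcal Q)$ are small enough, we stop.

Otherwise, let $Z$ be such a ball with $|Z|>|U|/2\ge1$. For each ordered pair $v,w\in Z$, possibly equal, fix a list of exactly $2\Delta$ untouched paths, with repetitions allowed, whose images have a connected union $C$ containing $v$ and $w$.

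Choose $v,w\in Z$ independently and uniformly, and then a uniform entry $P$ of their list. In round $i$, let $g_i(Q)$ be the probability that $Q$ precedes $P$. Multiply the weight of each $Q\in\mathcal A$ by $1+g_i(Q)$. Since $P$ is never heavy, the total weight grows by a factor of at most $1+\eta$.

Suppose that $T$ rounds pass without stopping. Choose one of them uniformly, and draw $(v,w,C)$ and $P$ as in that round. Lemma 1 applies with $y_b=2/|U|$ for $b\in U$, so $Y=2$. Thus two independent copies of $P$ have intersecting images with probability at least $1/(2\kappa(2\Delta)^2)=4\eta$.

By Observation 1 and symmetry, the first copy precedes the second with probability at least $2\eta$. Some $Q$ therefore has $\sum_i g_i(Q)\ge2\eta T$. As $1+g\ge2^g$ on $[0,1]$, comparing its weight with the total weight gives
$$2^{2\eta T}\le|\mathcal A|\,e^{\eta T}.$$
Hence $T\le3\eta^{-1}\ln|\mathcal A|$. □

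### 3.3. Modeling HC ConFL on a Tree

In this section the core has no $K_h$ minor. We use the standard padded decomposition (Bartal 1996, Fakcharoenphol et al. 2004):

> **(P)** There is an absolute constant $C_0$ such that, for every graph on at most $n$ nodes and every $\Delta>0$, one can sample in polynomial time a partition of the nodes with two properties. Nodes in the same part are at distance at most $\Delta$. Each ball of radius $q$ is split with probability at most $C_0q\log n/\Delta$.

For each ordered pair of nodes of $D$ joined by a path, fix a cheapest such path. A *segment* is any suffix of one of these paths, possibly a single node. There are $n^{O(1)}$ segments. Put
$$q=2\lfloor\log n\rfloor+3,\qquad \Delta=\lceil2C_0q\log^2n\rceil,\qquad J=\lceil\log(qn^2)\rceil .$$

We build a rooted tree $\mathcal T$ whose nodes are labelled with sets of arcs of $D$. Fix a number $\gamma\ge0$. The call $\mathrm{Build}(U,j,N)$ creates one tree node. Here $U$ is a set of core nodes, $B=2^j\gamma/n$ is a budget, and $N$ is the union of the labels of the node's proper ancestors.

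1. If $U=\{i\}$, take a path from $r$ to $(i,H)$ that attains $d_N((i,H))$. Label the node with the arcs of this path outside $N$, and stop.
2. Otherwise, let $\mathcal A$ consist of the segments $P$ that lie over $U$ and satisfy $d_N(u)+c(P)\le B$, where $u$ is the first node of $P$. Compute $\mathcal Q$ by Lemma 2.
3. Label the node with the arcs outside $N$ of the segments in $\mathcal Q$ and of $d_N$-shortest paths to their first nodes. Let $N'$ be the union of $N$ and this label.
4. Partition $\Gamma(\mathcal Q)$ by (P), using fresh randomness. For each part $U'$ and each $0\le j'\le j$, create the child $\mathrm{Build}(U',j',N')$.

By Lemma 2, the label in step 3 costs at most $sB$, where $s=O(\Delta^2\log n)=O(\log^7n)$.

The root of $\mathcal T$ has an empty label. Its children are the calls $\mathrm{Build}(S\setminus\{r\},j,\emptyset)$ for all $0\le j\le J$ and all core edge costs $\gamma$. Each call is made in $\lceil2\log n\rceil$ independent *repetitions*.

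The cost $w_\nu$ of a tree node $\nu$ is the cost of its label. If step 1 created $\nu$ for a facility $i$, we add $f_i$ to $w_\nu$, and we attach a leaf of cost $c_{it}$ for every assignment edge $it$. For every assignment edge $rt$, we attach a leaf of cost $c_{rt}$ to the root of $\mathcal T$. Let $L_t$ be the set of leaves attached for customer $t$. The model reads

$$
\begin{aligned}
(TREE)\quad\min\ &f_r+\sum_{\nu\in\mathcal T}w_\nu y_\nu\\
&\sum_{\ell\in L_t}y_\ell=1&&\forall\,t\in R,\\
&\sum_{\ell\in L_t\text{ below }\nu}y_\ell\le y_\nu&&\forall\,t\in R,\ \nu\in\mathcal T,\\
&y\text{ binary}.
\end{aligned}
$$

Unlike $CUT$, this model is approximate, because it may pay for an edge several times.

**Lemma 3.** *The model $TREE$ can be built in polynomial time. Each of its integer solutions yields a feasible HC ConFL solution of no greater cost.*

*Proof.* A part in step 4 lies in a ball of radius $\Delta$, so $|U'|\le|U|/2$. A chain of nested calls therefore has length at most $1+\log n$. Its budget indices are nonincreasing, so there are only $2^{O(J+\log n)}=n^{O(1)}$ index sequences. For a fixed repetition, value $\gamma$ and index sequence, the sets $U$ are pairwise disjoint. Hence $\mathcal T$ has polynomial size.

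An integer solution selects a leaf for each customer, together with all its ancestors. Open the corresponding facilities and use the corresponding assignment edges. Take the core edges underlying the selected labels, and all core edges of cost zero. By step 1, they contain a path of at most $H$ edges from $r$ to each open facility. A breadth-first search tree completes the solution. □

## 4. Polyhedral Comparison

### 4.1. The Tree Model

Fix an optimal solution. Let $T^*$ be its core tree, pruned so that every node lies on a root path to an open facility. We may assume that $T^*$ has an edge, since otherwise $TREE$ represents the solution exactly.

**Lemma 4.** *For each open facility $i\ne r$ there is a path $P_i$ from $r$ to $(i,H)$ in $D$ that is a concatenation of at most $q$ segments. The paths can be chosen so that their union $\Sigma$ has cost at most $q\,c(T^*)$.*

*Proof.* Lift $T^*$ to an arborescence in $D$ by placing each node in the layer given by its depth. Choose a node $u$ whose deletion leaves components of at most half the size. Take the fixed cheapest paths from the root to $u$ and from $u$ to each of its children. Together they cost no more than the arborescence. Now recurse on the components, each rooted at its top node.

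There are at most $\lfloor\log n\rfloor+1$ recursion levels. Each costs at most $c(T^*)$ and adds at most two segments to the route to any node. One further segment, of cost zero, leads from the copy of $i$ to $(i,H)$. The resulting walks are paths because $D$ is acyclic. □

**Lemma 5.** *If the core has no $K_h$ minor, then with probability at least $1-1/n$ the model $TREE$ has an integer solution of cost $O(\log^{10}n)\cdot OPT$.*

*Proof.* Let $\gamma$ be the largest edge cost in $T^*$. For $U\subseteq S\setminus\{r\}$, let $M(U)$ be the cost of the arcs of $\Sigma$ whose heads lie over $U$. Let $j(U)$ be the least $j\ge0$ with $2^j\gamma/n\ge M(U)$. Since $M(U)\le qn\gamma$, we have $j(U)\le J$. Also $j(U')\le j(U)$ whenever $U'\subseteq U$.

In one repetition, consider the calls for this $\gamma$ that are reached by always pairing a set $U$ with the index $j(U)$. Call them *regular*. The budget of a regular call is at most $2M(U)+\gamma/n$. At any one depth, the sets of the regular calls are disjoint. Their labels from step 3 therefore cost at most
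$$s\,(2c(\Sigma)+\gamma)\log n=O(\log^9n)\,c(T^*)\tag{1}$$
in total.

Fix an open facility $i\ne r$. The *$N$-remainder* of $P_i$ is the part strictly after the last node of $P_i$ at which $d_N$ vanishes. It is empty or ends in $(i,H)$. We say that $i$ is *alive* at a regular call $(U,j(U),N)$ if $i\in U$ and the $N$-remainder lies over $U$. Facility $i$ is alive at the first call.

Suppose that $i$ is alive at a call with $|U|\ge2$. The $N'$-remainder is a suffix of the $N$-remainder. It is a concatenation of at most $q$ segments, because suffixes of segments are segments. Let $P$ be one of these, with first node $u$. The arcs of $P_i$ that enter nodes of the $N$-remainder cost at most $M(U)$, so
$$d_N(u)+c(P)\le M(U)\le B.$$
Hence $P\in\mathcal A$. The function $d_{N'}$ vanishes on all paths of $\mathcal Q$ and nowhere on $P$. By Observation 1, $P$ is untouched.

Consecutive segments share a node. So the image of the $N'$-remainder lies in the ball of radius $q$ around $i$ in $\Gamma(\mathcal Q)$. Given all earlier choices, step 4 splits this ball with probability at most $1/(2\log n)$. If the ball is not split, $i$ is alive at the regular child that contains it.

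At most $\log n$ partitions are applied on the way to $U=\{i\}$. Thus $i$ is alive at that last call with probability at least $1/2$. In that case the label of the last call costs at most $M(\{i\})$.

With probability at least $1-n\cdot n^{-2}$, every open facility is alive at its last call in some repetition. Select one such call for each open facility, together with its ancestors and the leaves of the optimal assignment. By (1), summed over the repetitions, the labels cost $O(\log^{10}n)\,c(T^*)$. The opening and assignment costs are those of the optimal solution. □

*Proof of Theorem 1.* The LP-relaxation of $TREE$ is the flow relaxation of a group Steiner problem on a tree, with groups $L_t$. For $k$ groups of size at most $m$, the randomized polynomial-time rounding of Garg et al. (2000) gives an integer solution of expected cost $O(\log(2m)\log k)$ times the LP value. Here $m=n^{O(1)}$. Lemmas 3 and 5 and Markov's inequality give the result. □

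### 4.2. The Cut Model with an Arbitrary Assignment Graph

*Proof of Theorem 2.* Let $m$ be large and put $b=2^m$. Start from the complete $b$-ary tree of depth $2m$ with root $r$, and identify its leaves with the words in $\{1,\dots,b\}^{2m}$.

Replace each edge between depths $i-1$ and $i$ by $m+1$ parallel paths, of *types* $j=0,\dots,m$. A path of type $j$ has $m+2-j$ edges and total cost $b^{j-i}$. The resulting core is series-parallel, that is, it has no $K_4$ minor. The leaves are facilities of cost $b^{-m}$. The root costs nothing and has no assignment edges.

For each $m$-element set $I\subseteq\{1,\dots,2m\}$, put $j_i(I)=|I\cap\{1,\dots,i\}|$. Let $H$ be the most frequent value of $\sum_i(m+2-j_i(I))$, and let $\mathcal I$ be the family of sets that attain it. Then $H\le2m(m+2)$, and
$$|\mathcal I|\ge\binom{2m}{m}\Big/\big(2m(m+2)\big)\ge2^m.$$

There is a customer $(I,\alpha)$ for every $I\in\mathcal I$ and every choice $\alpha$ of letters at the positions outside $I$. This customer has free assignment edges to the $b^m$ leaves that agree with $\alpha$. Thus $\log n=2m^2+O(\log m)$.

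*A fractional solution.* Customer $(I,\alpha)$ receives flow $b^{-m}$ through each of its leaves, using type $j_i(I)$ at depth $i$. These routes have exactly $H$ core edges. Every path of type $j$ that the customer uses carries flow $b^{-j}$.

So we give value $b^{-j}$ to each layered copy of a downward arc on a path of type $j$. We give value $b^{-m}$ to the leaf facilities and assignment arcs in layer $H$. No waiting is used, so the solution is feasible in all three models. Each pair $(i,j)$ contributes at most $H\cdot b^i\cdot b^{j-i}\cdot b^{-j}=H$ to its cost, and the facilities contribute one. The LP values are therefore $O(m^4)$.

*Integer solutions.* Consider a solution with core cost $C$ and opening cost $Z$. The route to an open leaf uses one parallel path at each depth, with types $\psi_1,\dots,\psi_{2m}$. If this leaf serves $(I,\alpha)$, the hop limit gives $\sum_i\psi_i\ge\sum_ij_i(I)$. Hence either $\psi_i=j_i(I)$ for all $i$, or $\psi_i>j_i(I)$ for some $i$. Choose a customer uniformly at random.

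In the first case, the leaf and its route determine the customer. There are $Zb^m$ open leaves and $|\mathcal I|b^m$ customers, so this case has probability at most $Z/|\mathcal I|$.

For the second case, fix a parallel path of the solution, at depth $i$ and of type $\psi$. Condition on a set $I$ with $j_i(I)<\psi$. The lower end of the path agrees with $\alpha$ with probability $b^{j_i(I)-i}\le b^{\psi-i}/b$. This bound is the cost of the path divided by $b$. So the second case has probability at most $C/b$.

It follows that $Z/|\mathcal I|+C/b\ge1$, and so $OPT\ge2^m$. The gap is $\Omega(2^m/m^4)$. □

### 4.3. The Cut Model on a Minor-Free Network

**Lemma 6.** *Consider a fibred digraph with a root and $k\ge4$ terminals. Let $x$ be arc capacities that support a unit flow from the root to each terminal. A Steiner arborescence of cost $O(\log k\log\log k)\sum_ac_ax_a$ can be found in deterministic polynomial time.*

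The proof is in the Appendix. Taking $\pi$ to be the identity gives the bound for directed Steiner trees stated in the introduction.

*Proof of Theorem 3.* Graphs without a $K_h$ minor have bounded degeneracy. So we can orient the assignment edges with every out-degree at most a constant $\rho\ge 1$. Take an optimal LP solution of $CUT$, and open every facility with $z_i\ge1/(2\rho)$. This includes $r$ and costs at most $2\rho\,v_{LP}(CUT)$.

For every other facility $i$, delete the assignment edges oriented towards $i$, and add $f_i$ to the cost of those oriented away from $i$. Each customer loses at most $\rho$ arcs, each of capacity below $1/(2\rho)$. Doubling all capacities therefore restores a unit flow.

Since $x_{it}\le z_i$, the doubled capacities cost at most $2(1+\rho)\,v_{LP}(CUT)$. Apply Lemma 6 to the modified digraph $D^+$. The arborescence pays for every further facility that it uses, and it yields a feasible solution as in Lemma 3. □

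## 5. Diameter and Delay Constrained ConFL

Ljubić and Gollowitzer also discuss two variants. In the *delay* variant, core edges have delays $\ell_e\ge0$, and $H>0$ bounds the delay from the root to each open facility. In the *diameter* variant there is no root, and $H$ bounds the number of edges on every path of the core tree.

**Corollary 1.** *Under their respective minor assumptions, the approximation ratios of Theorems 1 and 3 also hold*

1. *for the delay variant with the limit exceeded by a factor of at most $1+\varepsilon$, for any $\varepsilon\ge n^{-O(1)}$;*
2. *for the delay variant with an exact limit, if the delays and $H$ are integers and $H\le n^{O(1)}$;*
3. *for the diameter variant with an exact limit.*

*Proof.* Replace $\ell_e$ by $\lfloor n\ell_e/(\varepsilon H)\rfloor+1$ and the limit by $\lfloor n/\varepsilon\rfloor+n$. Feasible trees stay feasible, and every path that meets the new limit has original delay at most $(1+\varepsilon)H$. Let each arc of the layered graph advance by its new delay. This graph is acyclic, fibred and of polynomial size. The proofs therefore apply, with shortest path trees in place of breadth-first search trees. This gives the first claim, and $\varepsilon=1/(2H)$ gives the second.

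A tree of diameter at most $H$ has a central node, or for odd $H$ possibly a central edge, within $\lfloor H/2\rfloor$ edges of all its nodes. Try every such centre. Join a new root to its one or two nodes at zero cost, and use the hop limit $\lfloor H/2\rfloor+1$. The new node raises $h$ by at most one. Finally, delete the new root from the solution and add the central edge, if there is one. □

## 6. Conclusions

An excluded minor in the core suffices for a polylogarithmic approximation of HC ConFL under the exact hop limit. The quality of the layered cut model also depends on the assignment graph. Its gap is nearly logarithmic at worst when the whole network is minor-free, but can exceed every polylogarithm when only the core is.

We have not optimized the exponent 12, and we make no claim that $TREE$ is practical in its present form. We also leave open the true order of the gap in Theorem 3.

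## Appendix

*Proof of Lemma 1.* Summing the hypothesis over $a$ and $b$ gives $Y\ge1$. By Bollobás and Thomason (1998), there is a $\beta=O(h^4)$, $\beta\ge1$, such that every graph with more than $\beta$ edges per node contains a subdivision of $K_{h^2}$.

*Claim.* Suppose that each edge of a graph $\Xi$ carries a connected node set of a $K_h$-minor-free graph. Suppose that the sets of two edges intersect exactly when the edges share an end. Then $\Xi$ has at most $\beta$ edges per node.

Otherwise $\Xi$ contains a subdivision of $K_{h^2}$. Hence it contains a subdivision of $K_h$ in which every edge becomes a path of at least three edges. For a branch node $z$ of this subdivision, let $W_z$ be the union of the sets on its edges at $z$. The sets $W_z$ are connected and pairwise disjoint.

For branch nodes $z,z'$, let $I_{zz'}$ be the union of the sets on the edges of their path, omitting the first and last edge. This set is connected and meets $W_z$ and $W_{z'}$. It avoids all other sets $W$ and $I$. Shortest $W_z$–$W_{z'}$ paths within the sets $I_{zz'}$ now give a $K_h$ minor. This proves the claim.

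Let $\varphi$ be the intersection probability in the lemma. Put $\tau=8\beta$, $p_a=\Pr[v=a]$ and $p_{ab}=\Pr[v=a,w=b]$. Call $a$ *left-heavy* if $\tau Yp_a>1$, and call $b$ *right-heavy* if $\tau y_b>1$.

If $v$ is left-heavy with probability at least $1/4$, then $\varphi\ge\sum_ap_a^2\ge1/(4\tau Y)$. There are at most $\tau Y$ right-heavy nodes. So if $w$ is right-heavy with probability at least $1/4$, then $\varphi\ge1/(16\tau Y)$ by the Cauchy–Schwarz inequality.

In the remaining case, with probability at least $1/2$ the node $v$ is not left-heavy and $w$ is not right-heavy. Build a random bipartite graph by the following independent choices.

- Keep a left copy of each node $a$ that is not left-heavy with probability $\tau Yp_a$.
- Keep a right copy of each node $b$ that is not right-heavy with probability $\tau y_b$.
- Join kept copies $a$ and $b$ with probability $p_{ab}/(p_ay_b)$. Give this edge a set drawn from the law of $C$ conditional on $v=a$ and $w=b$.

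The expected number of nodes is at most $2\tau Y$. An eligible edge $ab$ appears with probability $\tau^2Yp_{ab}$, so the expected number of edges is at least $\tau^2Y/2$. Edges without a common end appear, and receive their sets, independently. The expected number of such pairs with intersecting sets is thus at most $\tau^4Y^2\varphi/2$.

Delete one edge from each of these pairs. The claim applies to what remains, and taking expectations gives
$$\tfrac12\tau^2Y-\tfrac12\tau^4Y^2\varphi\le2\beta\tau Y=\tfrac14\tau^2Y.$$
Hence $\varphi\ge1/(2\tau^2Y)$. The constant $\kappa=2\tau^2$ covers all three cases. □

For the proof of Lemma 6 we need some definitions and one more lemma.

**Paths and levels** Put $\Lambda=\sum_ac_ax_a$. We may assume $\Lambda>0$. Decompose the unit flow of each terminal into polynomially many simple paths $P$ with weights $\mu(P)$. Keep only the paths of cost at most $2\Lambda$. By Markov's inequality, every terminal keeps weight at least $1/2$.

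The algorithm buys arcs over time, and $d$ denotes $d_N$ for the current set $N$ of bought arcs. For $u\in P$, let $\sigma_P(u)$ be the original cost of $P$ from $u$ to its terminal. The *anchor* of $P$ is its last node $u$ with $d(u)\le\sigma_P(u)$. Such a node exists because $d(r)=0$. The *tail* of $P$ is its part from the anchor onward, and $b(P)$ is the original cost of the tail. Tails only shrink as arcs are bought. Buying a tail together with a shortest path to its anchor costs at most $2b(P)$.

Put $B_j=2\Lambda/2^j$ and $L=\lceil\log k\rceil+1$. A path has *level* $j<L$ if $B_j/2<b(P)\le B_j$, and level $L$ if $b(P)\le B_L$. Levels never decrease. If a terminal $t$ has a path of level $L$, then $d(t)\le2\Lambda/k$.

Let $P$ have level $j<L$. Its *end* is the subpath of nodes with $\sigma_P\le B_j/2$, which lies strictly after the anchor. Choose $\xi$ uniformly in $(B_j/4,B_j/2)$. The *random mark* of $P$ is its arc $a=uu'$ with $\sigma_P(u)>\xi\ge\sigma_P(u')$. An arc $a$ is the random mark with probability at most $4c_a/B_j$. We say that $P$ *marks* the arcs for which this probability is positive. They lie on the tail of $P$, and their heads lie on its end.

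At any one time, the following holds:
$$\text{if a path of level }j\text{ marks an arc on the tail of }P',\text{ then }P'\text{ has level at most }j+3.\tag{2}$$
To see this, let $P$ mark $a=uu'$. Since $u'$ lies after the anchor of $P$,
$$c_a+d(u')>c_a+\sigma_P(u')=\sigma_P(u)>B_j/4.$$
Since $a$ lies on the tail of $P'$, we also have $c_a+d(u')\le3b(P')$. So $b(P')>B_j/12>B_{j+4}$, which proves (2).

Let $K$ be the least power of two with $K>24L(1+\log K)$, and put $\theta=1/(1+\log K)$. Then $K=O(\log k\log\log k)$.

**Lemma 7.** *Let $\mathcal A$ be a set of paths of level $j<L$, and let $\Lambda_{\mathcal A}$ be the sum of $c_ax_a$ over the arcs they mark. Let $\lambda$ be a power of two with $1\le\lambda\le K$, and let $w_t>0$ be terminal weights. In polynomial time one can buy arcs of cost at most $120\kappa\lambda\Lambda_{\mathcal A}$ so that*
$$\sum_tw_te^{\theta\lambda m_t}\le e^{4\theta}\sum_tw_t,$$
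*where $m_t$ is the $\mu$-weight of the paths of $t$ in $\mathcal A$ that still have level $j$.*

*Proof.* Normalize so that $\sum_tw_t=1$. Put $g(z)=e^{\theta z}-1$ and $\Phi=\sum_tw_tg(\lambda m_t)$, using the current values $m_t$. Initially $\Phi\le g(\lambda)$. We run stages $z=\lambda/2,\lambda/4,\dots,1$, with no stage if $\lambda=1$. Stage $z$ lowers $\Phi$ from at most $2g(2z)$ to at most $2g(z)$.

Suppose that $\Phi>2g(z)$. Then the terminals with $m_t\ge z/\lambda$ contribute at least $\Phi/2$. Draw one of them, $t$, with probability proportional to its contribution. Draw one of its paths $P\in\mathcal A$ that still have level $j$, with probability $\mu(P)/m_t$. Finally, draw the random mark of $P$. Given $t$, an arc $a$ is drawn with probability at most
$$\frac{x_a}{m_t}\cdot\frac{4c_a}{B_j}\le\frac{4\lambda c_ax_a}{zB_j}.$$

Apply Lemma 1 to the images of $t$, of the head of the mark, and of the end of $P$, with $Y=4\lambda\Lambda_{\mathcal A}/(zB_j)$. By Observation 1 and symmetry, there is a path $Q\in\mathcal A$ of level $j$ whose end precedes the end of $P$ with probability at least $1/(2\kappa Y)$.

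Find such a $Q$ by enumeration. Buy its tail and a shortest path to its anchor, at cost at most $2B_j$. Every path whose end is preceded by the end of $Q$ now has a node with $d=0$ on its end. Such a path leaves level $j$.

The function $g$ is convex and $g(0)=0$. So removing a fraction of $m_t$ removes at least the same fraction of $g(\lambda m_t)$. The purchase therefore lowers $\Phi$ by at least $\Phi/(4\kappa Y)$.

We have $g(2z)/g(z)=e^{\theta z}+1\le e^{1+\theta z}$, and $Y\ge1$ whenever a purchase is made. Hence the stage makes at most $5\kappa Y(1+\theta z)$ purchases, of total cost at most $40\kappa\lambda\Lambda_{\mathcal A}(1/z+\theta)$. Over all stages, the terms $1/z$ sum to at most two and the terms $\theta$ to at most one. This gives the cost bound.

At the end $\Phi\le2g(1)\le4\theta$, which gives the stated inequality. Each purchase removes $Q$ itself from level $j$, so there are at most $|\mathcal A|$ purchases. □

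*Proof of Lemma 6.* Initially all kept paths are *active* and have *load* zero, and all weights $w_t$ equal one. For $T=0,1,\dots,L+\log K$, perform the following step.

1. Add $2^{T-j}$ to the load of each active path, where $j$ is its level. Deactivate the paths whose load now exceeds $K$.
2. For $j=\max\{0,T-\log K\},\dots,\min\{T,L-1\}$ in increasing order, make the *call* $(T,j)$. This call applies Lemma 7 to the active paths of level $j$ with $\lambda=2^{T-j}$. It then multiplies each $w_t$ by $e^{\theta\lambda m_t}$.

After the last step, buy a shortest path to each terminal and extract an arborescence.

*Cost of the calls.* Fix an arc $a$, and consider the calls at whose start some path of $\mathcal A$ marks $a$. Let $P$ mark $a$ in the last of them. Up to that call, $P$ is active and $a$ lies on its tail.

Let $j_T$ be the level of $P$ at the start of step $T$. By (2), every call $(T,j)$ that marks $a$ has $j\ge j_T-3$. The values $\lambda$ of these calls in step $T$ thus sum to at most $16\cdot2^{T-j_T}$. This is 16 times the load added to $P$ in that step. Over all steps they sum to at most $16K$. By Lemma 7, all calls together cost at most $1920\kappa K\Lambda$.

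*Cost of the final paths.* There are at most $L(1+\log K)=L/\theta$ calls. So the final weights sum to at most $ke^{4L}$. Taking logarithms, we obtain for every terminal $t$
$$\sum_{\text{calls}}\lambda m_t\le\frac{\ln k+4L}{\theta}\le\frac{5L}{\theta}.\tag{3}$$

Suppose that no path of $t$ ever reaches level $L$. Let $P$ be a path of $t$ that is active at the start of step $T+1$, and let $j$ be its level at that time. If $j>T$, it receives load at most one.

If $j\le T$, let $(T,j')$ be the first call of step $T$ after which $P$ has level at most $j'$. Since $P$ stayed active in step $T$, its level was at least the first index of that step. Hence the call $(T,j)$ was made, and $j'\le j$. By the choice of $j'$, the path had level exactly $j'$ both before and after call $(T,j')$. It is therefore counted in the value $m_t$ of that call. The load it now receives is $2^{T+1-j}\le2\cdot2^{T-j'}$, which is twice the value $\lambda$ of that call.

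In step $0$ every path receives load at most one. By (3), the $\mu$-weighted sum of the final loads of the paths of $t$ is at most
$$(L+\log K+1)+10L/\theta\le12L(1+\log K)<K/2.$$
On the other hand, a path of level below $L$ that is still active in the last step receives load at least $2K$. So every path of $t$ ends with load above $K$. These paths have weight at least $1/2$, which is a contradiction.

Thus every terminal has a path of level $L$, and the final paths cost at most $2\Lambda$ together. The total cost is $O(\kappa K)\Lambda$. There are polynomially many operations, and evaluating the exponentials to polynomial precision affects only the constants. □
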